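# Discovering Random Templates with Short Constants among Memoryless Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The template discovery problem asks for the constant strings of an unknown regular pattern, given only strings generated by it. Substring amplification solves it when the constants are long. We determine how long they must be, and what the problem costs when they are shorter. In our model the template has at most $n$ letters, and these letters are random or are a random perturbation of arbitrary ones. The variables are replaced by independent strings from an unknown memoryless source, with geometric lengths of mean $n^{\Theta(1)}$. The alphabet is fixed, and the letter probabilities of the source are bounded away from $0$ and below $1/2$. If every constant has length at least $\ell$, we recover the pattern exactly, with high probability, in time $n^{O(\log(2+(\log n)/\ell))}$. For polynomially many constants of length $\ell$, we prove that this exponent is optimal up to a constant factor. Thus such templates can be found in polynomial time if and only if $\ell=\Omega(\log n)$. For constants of bounded length, both the time and the number of strings needed are $n^{\Theta(\log\log n)}$.

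## 1 Introduction

Many collections of text are produced by filling the fields of one template. Recovering the template from the collection is the first step of information extraction [2]. For arbitrary strings, finding a longest common subsequence is NP-hard [10]. Ikeda, Yamada and Hirokawa [8] therefore assumed that the strings come from a pattern [1] by random substitutions, and called the task the *template discovery problem*. Their method, substring amplification, finds the constants as a peak in the statistics of all substrings. It requires long constants, and it does not give their order.

This leaves a basic question. Is the length of the constants a requirement of the method, or of the problem? A short constant occurs many times in the fields by chance, so no input string shows where it is. On the other hand, many strings together might still reveal it.

Work on learning pattern languages does not settle the question. The algorithms of Kearns and Pitt [9] and of Rossmanith and Zeugmann [13] have a cost that is at least exponential in the number of variables. Case et al. [4] learn regular patterns with constants of one fixed length in polynomial time. However, they need strings of equal length to be equally likely and short strings to be reasonably frequent. Long independent fields have neither property.

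When all constants have length one, we obtain trace reconstruction for an insertion channel. For fixed insertion and deletion rates, a random string can be recovered from subpolynomially many traces [6, 14]. In our problem the insertion rate tends to one polynomially fast, which is outside those results. For the deletion channel, Chen et al. [5] recover a perturbed string from its substrings of logarithmic length. Here such a substring can span $(\log n)/\ell$ fields, and then it appears intact only with probability $n^{-\Theta((\log n)/\ell)}$. For worst-case strings and a fixed deletion rate, quasipolynomial upper bounds [3, 12] and an $n^{\Omega(\log\log n)}$ lower bound [11] were obtained recently. They do not match, and they concern a different channel.

In this paper, we answer the question for the model of Section 3. The letters of the fields are independent, as in the analysis of [8], and the field lengths are geometric with polynomial mean. The template is randomly perturbed, as in [5]. Put

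$$k=\log\left(2+\frac{\log n}{\ell}\right).$$

We recover all constants and their order in time $n^{O(k)}$ (Theorems 1 and 2). The number of variables, the individual lengths of the constants and the parameters of the fields are not given. Conversely, suppose that there are polynomially many constants of length $\ell$, where $\ell$ is at most a small multiple of $\log n$. Then $n^{\Omega(k)}$ strings are necessary, even with unlimited computation and even for approximate recovery (Theorem 3). This holds for almost every template, not only for specially designed ones.

The algorithm rests on a method we call *focusing*. Suppose we have statistics that each respond to a window of $W$ fields. We combine many of them so that all responses cancel except those of the window centers. A convex combination with this property exists by Wendel's argument [16], because the letters at the centers supply independent signs. The result responds to only $W^{0.9}$ fields and reads just one more letter. The lower bound shows that the number of such steps cannot be reduced by more than a constant factor.

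Several ingredients have precedents. Extending a known prefix with the help of anchors inside it is the scheme of [6, 7], and an induction over $\log\log n$ scales is used in [3]. In [3] the order of the statistic is multiplied by up to three at each scale. Here it grows by one, and this is what makes the bound tight. The lower bound uses equal power sums, as in the classical counting argument for the Prouhet–Tarry–Escott problem.

## 2 Preliminaries

### 2.1 Pattern Language

Let $\Sigma$ be an alphabet of size $q\ge3$. A *pattern* is a string of letters and variables, and it is *regular* if no variable is repeated. We consider

$$p=x_0w_1x_1\cdots w_mx_m\qquad(w_j\in\Sigma^+).$$

The $w_j$ are the *constants*, and the sequence $(w_1,\dots,w_m)$ is the *template*. A string substituted for a variable is a *field*, and it may be empty. We write $s=s_1\cdots s_M=w_1\cdots w_m$. A *position* is an index of $s$, and $\kappa(i)$ is the index of the constant containing position $i$. Logarithms are to base 2.

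### 2.2 Probabilistic Tools

We say that a random variable is *geometric* if it equals $t\ge0$ with probability $L^{-1}(1-1/L)^t$. The first lemma is a case of Bernstein's inequality [15, Theorem 2.8.1].

**Lemma 1.** *If $S$ is a sum of at most $D$ independent geometric variables, then $\Pr(|S-\mathbb ES|\ge xL)\le2\exp(-cx^2/(D+x))$ for an absolute constant $c>0$.*

The second is Wendel's argument [16] for biased signs.

**Lemma 2.** *Let $V_1,\dots,V_J\in\mathbb R^d$. Let $\xi_1,\dots,\xi_J$ be independent nonzero random numbers, each taking each sign with probability at least $\gamma$. Then $0$ is a convex combination of the $V_i/\xi_i$, except with probability at most $(J+1)^d(1-\gamma)^J$.*

*Proof.* If it is not, some $y$ satisfies $\langle y,V_i\rangle/\xi_i>0$ for all $i$. The signs of the $\xi_i$ are then those of a region of the arrangement of hyperplanes $V_i^\perp$. There are at most $(J+1)^d$ regions, and each sign vector has probability at most $(1-\gamma)^J$. ∎

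## 3 Template Discovery Problem

In this section, we fix the probabilistic model. Let $a,\gamma\in(0,1)$ be rational constants, and let $n$ be a large size parameter. All hidden constants depend only on $q,a,\gamma$.

**(A1)** The fields are independent. Their lengths are geometric with $n^a\le L\le n$. Their letters are independent with a common law $\nu$, where $\gamma\le\nu(\alpha)\le1/2-\gamma$ for every $\alpha\in\Sigma$.

**(A2)** The lengths of the constants are arbitrary integers, at least $\ell$, with sum $M\le n$. The letters $s_i$ are independent, and each takes every value with probability at least $\gamma$.

For small $\gamma$, (A1) includes the uniform distribution, and Zipf's law with exponent one on four or more letters. Assumption (A2) includes a uniformly random template. It also includes any given template in which each letter is redrawn uniformly with probability $q\gamma$. The template is drawn once, and the fields are drawn afresh for each string.

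**Definition 1 (Template discovery problem).** *Given $n$, $\ell$ and a sample of strings generated by $p$ under (A1) and (A2), find $(w_1,\dots,w_m)$.*

Success probabilities refer to both the template and the sample. The law $\nu$, the number $L$ and the laws of the $s_i$ are not given.

Let $Y$ be one generated string, padded on the right with blanks. Let $T_i$ be the place of $s_i$ in $Y$, and put

$$\tau_i=T_i/L,\qquad \rho_i=\mathbb E\tau_i=\frac{i+\kappa(i)(L-1)}{L},\qquad \tau_0=\rho_0=\kappa(0)=0 .$$

Consecutive values of $\rho$ differ by at most 1. At most $|\rho_i-\rho_{i'}|$ fields lie between positions $i$ and $i'$. By Lemma 1, $|Y|\le n^3$ except with probability $e^{-\Omega(n)}$.

## 4 Template Discovery with Focusing

In this section, we present the algorithm and analyze it. We may assume $\ell\le\log n$, since lowering $\ell$ to $\lfloor\log n\rfloor$ changes $k$ by a constant factor only. Put

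$$\Lambda=\lceil\log^2n\rceil,\qquad\varepsilon=2^{-\log^2n}.$$

Since $k=O(\log\log n)$, we have $n^{O(k)}\varepsilon=o(1)$. By treating $\ell\le\sqrt{\log n}$ and $\ell>\sqrt{\log n}$ separately, we also get

$$\log\log n=O(k\ell).\tag{1}$$

Until Section 4.4, we assume that $\nu$ and $L$ are known and that no constant is longer than $\Lambda$. Expectations are taken over the fields, with the template fixed.

### 4.1 Probes

A *probe* is a sequence $Z=(Z_t)_{t\ge1}$ of real functions of $Y$ such that $Z_t$ depends only on $Y_1,\dots,Y_{t-1}$. Its *cost* is $\sum_t\sup|Z_t|$, which we require to be finite. Its *profile* is the function $h(i)=\mathbb EZ_{T_i}$ on positions.

A function $\eta$ on $\Sigma$ is *centered* if $\sum_\alpha\nu(\alpha)\eta(\alpha)=0$. We let it vanish on the blank. A *mark* is a sequence $(\eta_1,\dots,\eta_b)$ of centered functions. For a mark, put

$$\Phi_t=\prod_{r=1}^b\eta_r(Y_{t+r-1}),\qquad \varphi(i)=L^{-(\kappa(i+b-1)-\kappa(i))}\prod_{r=1}^b\eta_r(s_{i+r-1}),$$

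with $\varphi(i)=0$ if $i+b-1>M$.

**Lemma 3.** *Let $Z$ be a probe with profile $h$ and cost at most $B$.*

*(a) $\mathbb E\sum_tZ_t\Phi_t=\sum_ih(i)\varphi(i)$.*

*(b) Let $\omega$ be a summable function on $\mathbb Z$ that vanishes for $t\le0$. Then $Z'_{t'}=\sum_tZ_t\Phi_t\,\omega(t'-t-b+1)$ is a probe of cost at most $B\sup|\Phi|\sum_t|\omega(t)|$. Its profile is*

$$h'(i')=\sum_ih(i)\varphi(i)\,\mathbb E\,\omega(T_{i'}-T_{i+b-1}).$$

*Proof.* Condition on the field lengths. Then $Z_t$ and $\Phi_t$ are independent, and $\Phi_t$ has mean zero unless all its $b$ places hold template letters. This happens exactly when $t=T_i$ for some $i$ and the fields between $i$ and $i+b-1$ are empty. Each field is empty with probability $1/L$. The variable $Z_{T_i}$, this event, and the distance $T_{i'}-T_{i+b-1}$ for $i'>i+b-1$ depend on disjoint sets of fields. Taking expectations gives both formulas. The cost bound is the triangle inequality. ∎

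For $\alpha\in\Sigma$, let $\eta_\alpha$ equal $1$ at $\alpha$ and $-\nu(\alpha)/(1-\nu(\alpha))$ at the other letters. It is centered. By (A1), the modulus of its negative value lies in $[\gamma,1-2\gamma]$.

### 4.2 Focusing

Suppose that $w_1,\dots,w_j$ are known, where $0\le j\le m$, and let $f$ be their total length. The *depth* of $i\le f$ is $\rho_f-\rho_i$.

**Definition 2.** *A $(W,B)$-focus assigns to each position $u\le f$ of depth at most $W^{3/2}$ a probe $Z^u$ of cost at most $B$ and a function $g^u$ from positions to $[0,2]$, such that*

1. *$g^u(u)=1$, and $g^u(i)=0$ whenever $|\rho_i-\rho_u|>W$;*
2. *the profile of $Z^u$ differs from $g^u$ by at most $B\varepsilon$ at every position.*

Both conditions include the unknown positions beyond $f$. An $(n,n^3)$-focus is given by $g^u\equiv1$ and by $Z^u_t=1$ for $t\le n^3$, $Z^u_t=0$ otherwise. Its construction uses no letter of the template.

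**Lemma 4.** *Let $W$ be an integer with $\log^{30}n\le W\le n$, let $W'=\lceil W^{0.9}\rceil$, and let $B\ge1$. Suppose that a $(W,B)$-focus has been constructed using only template letters of depth greater than $W^{3/2}$. Conditionally on these letters, with probability at least $1-\varepsilon$ we can construct a $(W',n^3B)$-focus using only letters of depth greater than $W'^{3/2}$.*

*Proof.* (1) *A polynomial bump.* Put $r=\lceil W^{0.3}\rceil$ and

$$\Pi(x)=\left(1-\frac{x^2}{100W^2}\right)^r,\qquad\Psi(x)=\Pi(x)\,\mathbf 1[|x|\le10W].$$

Since $W^{0.1}\ge\log^3n$,

$$|\Pi(x)|\le\max\{1-W^{-0.2}/400,\ 0.96\}^r\le\varepsilon\qquad(W'/2\le|x|\le14W).\tag{2}$$

Fix a target $u$ of depth at most $W'^{3/2}$. For $0\le y\le u$ of depth at most $W^{3/2}$, define

$$\psi_y(i)=\mathbb E\Psi(\tau_i-\tau_y-\rho_u+\rho_y).$$

The argument of $\Psi$ has mean $x=\rho_i-\rho_u$ and involves at most $W^{3/2}+|x|$ fields. We apply Lemma 1. If $i=u$, the argument has modulus at most $W^{0.8}$ except with probability $\varepsilon$, and $\Psi=1-o(1)$ on that range. If $|x|>W'$, it has modulus at least $|x|/2$ except with probability $\varepsilon$. Hence

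$$0\le\psi_y\le1,\qquad\psi_y(u)\ge\tfrac12,\qquad\psi_y(i)\le2\varepsilon\ \text{ if }|\rho_i-\rho_u|>W'.\tag{3}$$

It is therefore enough to build a probe of cost $O(n^2B)$ whose profile is within $O(nB\varepsilon)$ of a convex combination $\psi$ of such functions. We then divide the probe by $\psi(u)$. The new $g^u$ is $\psi/\psi(u)$ where $|\rho_i-\rho_u|\le W'$, and zero elsewhere.

If $\rho_f\le W^{3/2}$, the probe $\Psi(t/L-\rho_u)$ has profile $\psi_0$, and we are done. Assume from now on that $\rho_f>W^{3/2}$.

(2) *Choice of the weights.* Choose a set $U$ of $J=\lceil W^{0.4}\rceil$ positions whose depths lie in $[W^{3/2}/2,\,W^{3/2}]$ and differ pairwise by more than $2W$. Choose also a position $o$ whose depth is within 1 of $W^{3/2}/4$. These choices use only the lengths of the known constants. The supports of the $g^y$, $y\in U$, are disjoint and precede $o$. Moreover $\rho_u-\rho_o>12W$.

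Fix a letter $\alpha$ and write $\eta=\eta_\alpha$. For $i$ in the support of $g^y$, put

$$D_{y,i}=\tau_o-\tau_i-\rho_o+\rho_y .$$

Its mean has modulus at most $W$, so $|D_{y,i}|\le2W$ except with probability $\varepsilon$. Let $\mu_{y,i}$ be the restriction of its law to $[-2W,2W]$. Define the signed measure

$$\mu_y=\sum_{i\ne y}g^y(i)\,\eta(s_i)\,\mu_{y,i},$$

and let $V_y\in\mathbb R^{2r+1}$ list its moments of degrees $0,\dots,2r$.

None of the vectors $V_y$ depends on any letter at a position of $U$. Condition on all the other letters and apply Lemma 2 with $\xi_y=\eta(s_y)$. Except with probability $(J+1)^{2r+1}(1-\gamma)^J\le\varepsilon$, there are $\lambda_y\ge0$ with sum 1 such that

$$\mu=\sum_{y\in U}\frac{\lambda_y}{\eta(s_y)}\,\mu_y$$

annihilates all polynomials of degree at most $2r$. Such weights are found by linear programming. They do not depend on $u$, and they use only letters of depth at least $W^{3/2}/2-W>W'^{3/2}$.

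The total variation of $\mu$ is $O(n)$. We claim that for every real $x$,

$$\int\Psi(x+x')\,d\mu(x')=O(n\varepsilon).\tag{4}$$

If $|x|>12W$, the integrand vanishes. Otherwise $|x+x'|\le14W$, so by (2) we may replace $\Psi$ by $\Pi$ with error at most $\varepsilon$. The integral of $\Pi(x+\cdot)$ is zero.

(3) *The new probe.* Define

$$Z'_{t'}=\sum_{y\in U}\lambda_y\sum_tZ^y_t\,\frac{\eta(Y_t)}{\eta(s_y)}\,\Psi\!\left(\frac{t'-t}{L}-\rho_u+\rho_y\right).$$

The last factor vanishes for $t'\le t$, and it is nonzero for $O(WL)$ values of $t'-t$. By Lemma 3(b), $Z'$ is a probe of cost $O(n^2B)$. In the formula for its profile at $i'$, replace the profile of each $Z^y$ by $g^y$. With error $O(nB\varepsilon)$, we obtain

$$\sum_y\lambda_y\psi_y(i')+\sum_y\frac{\lambda_y}{\eta(s_y)}\sum_{i\ne y}g^y(i)\eta(s_i)\,\mathbb E\Psi(D'+D_{y,i}),$$

where $D'=\tau_{i'}-\tau_o-\rho_u+\rho_o$. Restricting each expectation in the second sum to $|D_{y,i}|\le2W$ causes a total error $O(n\varepsilon)$. If $i'<o$, then $D'<-12W$ and the restricted terms vanish. If $i'\ge o$, then $D'$ is independent of each $D_{y,i}$, and the restricted sum is $O(n\varepsilon)$ by (4). Only $\sum_y\lambda_y\psi_y$ remains, as required. ∎

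Put $W_*=2^\ell\log^{30}n$. Starting from $W=n$, we apply Lemma 4 as long as $W>W_*$. Each round multiplies $\log W$ by at most $0.91$, so there are $O(k)$ rounds. Except with probability $O(k\varepsilon)$, we obtain a $(W,n^{O(k)})$-focus with $\log^{27}n\le W\le W_*$.

### 4.3 Reading the Next Constant

At this width, a mark spanning only $O(k)$ fields can single out one position. Choose $b=\Theta(\log W_*)$, and then the least integer $H$, such that

$$(1-\gamma)^{b/8}\le\frac1{8W_*\Lambda},\qquad(1-\gamma)^{bH/8}\le n^{-3}.$$

Then $bH=O(\log n)$. If $f\ge bH$, we divide the last $bH$ known positions into $H$ *blocks* of length $b$. All these positions have depth $O(\log n)$, so the final focus covers them.

Arrange $\Sigma$ in a cycle, and let $\alpha^+$ be the successor of $\alpha$. A *rival* of the block starting at $u$ is a position $i\ne u$ with $i+b-1\le M$ and $|\rho_i-\rho_u|\le W_*$, such that $s_{i+r}\in\{s_{u+r},s_{u+r}^+\}$ for $0\le r<b$.

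**Lemma 5.** *Except with probability $n^{-3}$, more than half of the blocks have no rival.*

*Proof.* Otherwise at least $H/4$ blocks have rivals on the same side. Each block has at most $3W_*\Lambda$ candidates. So there are at most $(8W_*\Lambda)^H$ choices of the side, the blocks and their rivals. Fix one choice, and reveal the template starting from that side. Each letter of a chosen block must then take one of two values determined by a letter already revealed. As $q\ge3$, all this happens with probability at most $(1-\gamma)^{bH/4}$. The union bound completes the proof. ∎

**Lemma 6.** *There is a constant $C_0\ge2$ such that, given $w_1,\dots,w_j$ and $N=\lceil n^{C_0k}\rceil$ strings, we can find $w_{j+1}$, or recognize that $j=m$, with error probability $O(n^{-3})$.*

*Proof.* Put $z=1-\Lambda^2/L$. For a field $F$, let

$$\theta=\mathbb Ez^{|F|}=\frac1{1+\Lambda^2(1-1/L)}.$$

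We first build a probe $Z$ of cost $n^{O(k)}$ whose profile is within $n^{O(k)}\varepsilon$ of

$$g(i)=z^{i-e}\,\theta^{\kappa(i)-j-1}\,\mathbf 1[i>e],\tag{5}$$

for a known $e$ with $f-bH\le e\le f$. For such $e$ we have $j+1-\kappa(e)=O((\log n)/\ell)$. Hence $\theta^{-(j+1-\kappa(e))}=n^{O(k)}$ by (1).

If $f<bH$, take $e=0$ and $Z_t=z^t\theta^{-j-1}$. Otherwise, consider a block without a rival, running from $u$ to $e$. Let $\zeta_\alpha$ be the centered function that equals $1$ at $\alpha$ and vanishes outside $\{\alpha,\alpha^+\}$. The mark $(\zeta_{s_u},\dots,\zeta_{s_e})$ is bounded by $\gamma^{-b}=n^{O(1)}$. On the support of $g^u$, its function $\varphi$ vanishes except at $u$. There, by (1),

$$\varphi(u)=L^{-(\kappa(e)-\kappa(u))}\ge L^{-1-b/\ell}=n^{-O(k)}.$$

Apply Lemma 3(b) to $Z^u$, this mark, and $\omega(t)=z^t$ for $t\ge1$. Dividing the result by $\varphi(u)\theta^{j+1-\kappa(e)}$ gives (5).

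Now let $v$ be a candidate string with $1\le|v|\le\Lambda$. Let $\Phi^v$ and $\varphi^v$ belong to the mark $(\eta_{v_1},\dots,\eta_{v_{|v|}})$, which is bounded by 1. Define the score

$$\Gamma(v)=\mathbb E\sum_tZ_t\Phi^v_t-\sum_{i\le f-|v|+1}g(i)\varphi^v(i).$$

The subtracted sum is known. By Lemma 3(a), $\Gamma(v)$ equals, up to $o(1)$, the sum of $g(i)\varphi^v(i)$ over the intervals $[i,i+|v|-1]$ that end after $f$. We bound the intervals that do not lie inside $w_{j+1}$.

- At most $\Lambda$ of them start in the known part. Each crosses at least $j+1-\kappa(i)$ fields and contributes at most $1/(\theta L)$ in modulus.
- At most $\Lambda$ start in $w_{j+1}$ and leave it. Each contributes at most $1/L$.
- Those starting after $w_{j+1}$ contribute at most $\Lambda\theta/(1-\theta)$ together.

All three contributions are $o(1)$. Inside $w_{j+1}$ we have $g=1-o(1)$. It follows that $\Gamma(v)=o(1)$ if $j=m$ or $|v|>|w_{j+1}|$, and that $\Gamma(w_{j+1})=1+o(1)$. For every other $v$ of length $|w_{j+1}|$, we have $|\Gamma(v)|\le1-2\gamma+o(1)$.

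We estimate the scores by sample means, and answer with the longest $v$ whose estimate exceeds $1-\gamma$. If there is none, we answer that $j=m$. There are at most $Hq^{\Lambda+1}$ statistics, each bounded by $n^{O(k)}$. For large $C_0$, Hoeffding's inequality makes all estimates accurate within $\gamma/2$, except with probability $n^{-3}$. The answer is then correct if $f<bH$, and it is correct for every block without a rival if $f\ge bH$. In the latter case we take the majority answer over all blocks, which is correct by Lemma 5. ∎

### 4.4 The Algorithm

It remains to remove the two temporary assumptions. Long constants are found as common substrings, which is the idea of [8].

**Lemma 7.** *Let $\Lambda_0=\lceil C_1k\log n\rceil$ for a large constant $C_1$. With probability $1-o(1)$, none of the $N$ strings contains a substring of length $\Lambda_0$ twice, and every substring of this length common to all of them lies inside a constant.*

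*Proof.* Condition on the field lengths, and assume that all strings have length at most $n^3$. The template letters and the field letters are independent variables. Take two different windows of length $\Lambda_0$ in the sample. Draw an arrow from each variable of the first to the variable at the same offset in the second. Every variable has at most one incoming and one outgoing arrow. The arrows preserve order, so the only possible cycles are loops. If there is no loop, the windows agree with probability at most $(1-\gamma)^{\Lambda_0}$.

There are at most $(Nn^3)^2$ pairs of windows. So with probability $1-o(1)$, any two equal windows hold some template position at the same offset. This is impossible within one string, which proves the first claim.

Since $N\ge n^2$, two further events have probability $1-o(1)$. For every run of at most $\Lambda_0+1$ consecutive variables, some string other than the first gives all of them fields of length at least $\Lambda_0$. For every constant and each of its sides, the adjacent symbol is not the same in all strings.

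Now take a common substring, and its window in each string. The first window meets at most $\Lambda_0$ constants. Choose another string in which all fields adjacent to these constants have length at least $\Lambda_0$. Its window meets one of them, say $w$, and no other constant. Hence all windows are placed identically relative to $w$. By the second event, they cannot extend beyond $w$. ∎

Under Lemma 7, the maximal runs of consecutive starting places of these common substrings locate exactly the constants of length at least $\Lambda_0$. Cutting them out divides each string into corresponding pieces. Each piece is generated by a subpattern whose constants are shorter than $\Lambda_0\le\Lambda$.

**Lemma 8.** *From $n^{O(k)}$ further strings we can compute rational $\hat\nu,\hat L$ of $O(k\log n)$ bits that satisfy (A1) and are independent of the template letters. With probability $1-o(1)$, replacing $\nu,L$ by them changes the law of $N$ strings by $o(1)$ in total variation, for every value of those letters.*

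*Proof.* Let $|Y|_\alpha$ count the occurrences of $\alpha$ in $Y$. The moments of the geometric law give

$$2L-1=\frac{\mathbb E(|Y|-\mathbb E|Y|)^3}{\operatorname{Var}|Y|},\qquad\nu(\alpha)=\frac{\operatorname{Cov}(|Y|_\alpha,|Y|)}{\operatorname{Var}|Y|}.$$

We use the empirical central moments. The template adds the same counts to every string, so they do not depend on its letters. All moments of order at most six are $n^{O(1)}$, and $\operatorname{Var}|Y|\ge1$. By Chebyshev's inequality, $N^2n^{O(1)}$ strings give accuracy $O(1/(Nn^3))$ with probability $1-o(1)$. This remains true after rounding into the range of (A1).

A field is written by independent steps, each producing a letter or stopping. The $N$ strings take $O(Nn^2)$ steps on average, so coupling step by step proves the claim. ∎

The algorithm is shown in Fig. 1. The routine `Next` is the procedure of Lemma 6, with candidates restricted to length less than $\Lambda_0$.

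```
function Discover (S0, S: sample): sequence of strings
  begin
    estimate ν and L from S0;                      {Lemma 8}
    find the long constants and cut S at them;     {Lemma 7}
    for each piece P of S;
       t(P) := empty sequence;
       repeat
          Z := Focus(t(P));                        {Lemma 4, O(k) rounds}
          v := Next(P, t(P), Z);                   {Lemma 6}
          if v ≠ none then append v to t(P);
       until v = none;
    end;
    return the t(P), interleaved with the long constants;
  end;
```

**Fig. 1.** Template discovery by focusing

**Theorem 1.** *Under (A1) and (A2), `Discover` uses $n^{O(k)}$ strings and outputs $(w_1,\dots,w_m)$ with probability $1-o(1)$.*

*Proof.* By Lemma 8, we may condition on $\hat\nu,\hat L$ and treat them as the true parameters. This conditioning does not affect (A2). By Lemma 7, the cuts are correct with probability $1-o(1)$. Each true piece satisfies the assumptions of Sections 4.1–4.3. Apply Lemma 6 to every true prefix of the template of every true piece. There are $O(n)$ such prefixes, so all these applications succeed with probability $1-o(1)$. On this event, induction shows that the algorithm meets only true prefixes and extends each correctly. ∎

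Next, we bound the running time. The algorithm is stopped if it exceeds the bound, which happens with probability $o(1)$.

**Theorem 2.** *The time complexity of `Discover` is $n^{O(k)}$.*

*Proof.* We may assume that all strings have length at most $n^3$. Lemmas 7 and 8 take time polynomial in the sample size.

A round of Lemma 4 needs the functions $g^y$ only at known positions. These values and the moments $V_y$ are finite rational sums of polynomial size, and the linear program also has polynomial size. Thus a round multiplies bit lengths by at most $n^{O(1)}$. After $O(k)$ rounds, the bit lengths are $n^{O(k)}$, and a statistic expands into $n^{O(k)}$ terms on each string. Finally, there are $O(n)$ calls of `Next`, each with at most $q^{\Lambda_0}=n^{O(k)}$ candidates. ∎

## 5 Lower Bound

In this section, all constants have length $\ell$, and $X=(\log n)/\ell$ is at least a large constant $X_0$. We show that the law of a generated string is almost determined by a short summary of the template. Put

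$$K=\lfloor(\log X)/20\rfloor,\qquad R=\lceil\log^2n\rceil,\qquad m_0=\lfloor n^{a/6}\rfloor .$$

In Lemmas 9 and 11, the number of constants is $m=m_0$.

We work with finite signed measures on $\Sigma^*$, multiplied by concatenation. The norm $\|\cdot\|$ is the sum of the absolute masses, and it is submultiplicative. We identify a string with its point mass and regard $\nu$ as a law on one-letter strings. Let $G$ be the law of a field. Put $A=\nu^\ell G$, and put $E_v=(v-\nu^\ell)G$ for $v\in\Sigma^\ell$, so that $\|E_v\|\le2$. The template $w=(w_1,\dots,w_m)$ generates the law

$$P_w=G\prod_{i=1}^m(A+E_{w_i})=\sum_{r=0}^m\ \sum_{i_1<\dots<i_r}GA^{d_0}E_{w_{i_1}}A^{d_1}\cdots E_{w_{i_r}}A^{d_r}.\tag{6}$$

Here the *gaps* $d_0,\dots,d_r$ count the indices skipped, so their sum is $m-r$. We call $r$ the *order* of a term. Let $P_w^{\le K}$ be the sum of the terms of order at most $K$.

### 5.1 Terms of High Order

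**Lemma 9.** *For every $w$, $\|P_w-P_w^{\le K}\|\le3n^{-a(K+1)/8}$.*

*Proof.* Condition on the total length $T$ of the fields. All ways of distributing it among the fields are equally likely. Thus constant $i$ occupies the interval of length $\ell$ starting at $y_i+(i-1)(\ell-1)$, where $y_1<\dots<y_m$ is a uniform $m$-subset of $\{1,\dots,T+m\}$. We call this a layout.

For a layout, let $\chi_i=\mathbf 1[\text{interval }i\text{ holds }w_i]/\nu^\ell(w_i)-1$. Under $\nu^{T+m\ell}$ these functions are independent, with mean zero and second moment at most $\gamma^{-\ell}$. With respect to this measure, the part of order $r$ has the density

$$f_r=\mathbb E_{\rm layout}\sum_{|S|=r}\ \prod_{i\in S}\chi_i .$$

Expand $\|f_r\|_2^2$ using two independent layouts. By the Cauchy–Schwarz inequality, a pair $(S,S')$ contributes at most $\gamma^{-\ell r}$. It contributes zero unless each interval of either set meets an interval of the other.

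Fix the second layout. Interval $i$ of the first can meet it only if $y_i$ is within $m\ell$ of some $y'_{i'}$, which leaves at most $3m^2\ell$ values. So the expected number of eligible sets $S$ is at most $(3m^3\ell/T)^r$. Each $S$ meets at most $2r$ intervals of the second layout, and hence has at most $4^r$ partners $S'$. If $T\ge L$ and $X_0$ is large, we get

$$\|f_r\|_1^2\le\|f_r\|_2^2\le(12m^3\ell\gamma^{-\ell}/L)^r\le n^{-ar/4}.$$

The sum of $\|f_r\|_1$ over $r>K$ is then at most $2n^{-a(K+1)/8}$.

The event $T<L$ requires all fields to be shorter than $L$, so it has probability at most $(3/4)^m$. On it, the conditional norm of $P_w-P_w^{\le K}$ is at most $1+(2m+1)^K$. The product of these two bounds is below $n^{-a(K+1)/8}$. ∎

### 5.2 Terms of Low Order

The factor $A^d$ varies slowly when $d$ is large. We split it according to the scale of $d$. Let $\Delta$ denote the forward difference.

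**Lemma 10.** *There are measures $Q_j(d)$, for $j\ge0$ and $d\in\mathbb Z$, with $\|Q_j(d)\|\le1$ and the following properties.*

1. *$\sum_jQ_j(d)=A^d$ for $d\ge0$.*
2. *$Q_j(d)=0$ unless $0\le d<2^{j+1}$. If $j\ge1$, it also vanishes for $d\le2^{j-1}$.*
3. *If $2^j\ge\log^{30}n$, then $\|\Delta^eQ_j(d)\|\le2^{-je/3}$ for all $d$ and $0\le e\le R$.*

*Proof.* For $d\ge1$, the length of a string with law $G^d$ is negative binomial. This law is unimodal, and its largest atom is $O(1/(L\sqrt d))$. The latter is clear for $d=1$. For $d\ge2$ it follows by Fourier inversion, since the characteristic function has modulus $(1+4L(L-1)\sin^2(t/2))^{-d/2}$.

By unimodality, $\|(\nu-1)G^d\|$ is twice the largest atom. The measures $A$ and $G$ are power series in $\nu$, and $A$ has mean length less than $\ell+L$. Hence

$$\|(A-1)A^d\|\le(\ell+L)\,\|(\nu-1)G^d\|=O(d^{-1/2}).$$

Splitting $A^d$ into $e$ nearly equal powers gives $\|(A-1)^eA^d\|\le(CR/d)^{e/2}$ for $e\le R\le d$.

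Let $\phi(x)=\Pr(1+\bar U>x)$, where $\bar U$ is the mean of $R+1$ independent uniform variables on $[0,1]$. This function decreases from $1$ to $0$ on $[1,2]$. Differentiating one uniform factor at a time shows that $|\phi^{(e)}|\le(2R+2)^e$ for $e\le R$. For $d\ge0$, put

$$Q_0(d)=\phi(d)A^d,\qquad Q_j(d)=\bigl(\phi(d/2^j)-\phi(d/2^{j-1})\bigr)A^d\quad(j\ge1),$$

and let all $Q_j(d)$ vanish for $d<0$. The first two properties are immediate. In the third, only $d\ge2^{j-2}$ matters. The product rule for differences then gives $(C'R\,2^{-j/2})^e\le2^{-je/3}$. ∎

**Lemma 11.** *Let $\beta=\lceil\sqrt{\ell\log n}\rceil$. Every $w$ has a summary of at most $m2^{-\beta}$ bits, such that $\|P_w-P_{w'}\|\le7n^{-a(K+1)/8}$ whenever $w$ and $w'$ have the same summary.*

*Proof.* We have $31^K\le X^{1/4}$ and $\max\{\ell\sqrt X,\sqrt{\log n}\}\le\beta\le2(\log n)/\sqrt X$. So for large $X_0$ and $n$,

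$$31^{K+1}\beta<\tfrac12\log m,\qquad2^\beta\ge(2q^\ell)^K\log^{10}n.\tag{7}$$

(1) *The summary.* For an integer $\sigma\ge\beta$, a *$\sigma$-cluster* is a sequence $(v_1,d_1,v_2,\dots,d_{t-1},v_t)$ with $1\le t\le K$, $v_i\in\Sigma^\ell$, $d_i\ge0$ and $\prod(d_i+1)\le2^\sigma$. It *occurs at* $y$ if $w_y=v_1$, $w_{y+d_1+1}=v_2$, and so on. Each cluster satisfies $1\le2^{2\sigma}\prod(d_i+1)^{-2}$, and $\sum_{d\ge0}(d+1)^{-2}<2$. Hence there are at most $2^{2\sigma}(2q^\ell)^K\le2^{3\sigma}$ such clusters.

For each $\sigma$ with $\beta\le\sigma\le(\log m+1)/30$, divide $\{1,\dots,m\}$ into at most $2m2^{-5\sigma}$ intervals of length at most $2^{5\sigma}$. For each interval, each $\sigma$-cluster and each $0\le e<R$, record the sum of $y^e$ over the occurrences $y$ in the interval. Record also the first and the last $\lceil\sqrt m\rceil$ constants. Each sum needs $O(R\log m)$ bits. By (7), the total is

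$$O\bigl(m2^{-2\beta}\log^5n+\ell\sqrt m\bigr)\le m2^{-\beta}.$$

(2) *Short and long gaps.* In $P_w^{\le K}$, expand every $A^{d_i}$ by Lemma 10. Fix the order $r$ and scales $j_0,\dots,j_r$ whose supports admit gaps with sum $m-r$. Every scale is at most $\log m+1$, and the largest exceeds $\frac12\log m$.

Start with $\sigma=\beta$ and go through the scales in increasing order. As long as the next scale is less than $30\sigma$, call its gap *short* and add that scale to $\sigma$. Each step multiplies $\sigma$ by at most 31. By (7), the largest scale cannot be absorbed. So the process stops, and the remaining gaps, which we call *long*, have scales at least $30\sigma$.

The final $\sigma$ is therefore one of those used in the summary. There are at most $K$ short gaps, and their values satisfy

$$\prod_{\rm short}(d_i+1)\le2^{\sigma-\beta+K}\le2^\sigma .$$

(3) *Comparison.* Fix also the values of the short gaps and the $r$ strings $v$ in the factors $E_v$. The long gaps divide these strings into $\sigma$-clusters. A cluster before the first long gap or after the last one has a fixed location, within $K2^\sigma\le\sqrt m$ of an end of the template. It occurs there in $w$ exactly when it does so in $w'$. Apart from these common indicators, the contribution to $P_w^{\le K}$ has the form

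$$\sum_{y_1,\dots,y_t=1}^m I_1^w(y_1)\cdots I_t^w(y_t)\,F(y_1,\dots,y_t).$$

Here $I_c^w(y)$ indicates an occurrence of the $c$th remaining cluster at $y$, and the measure $F$ does not depend on $w$. No ordering condition on the $y_c$ is needed, because the $Q_j$ vanish at negative arguments.

We replace $I_c^w$ by $I_c^{w'}$ for one $c$ at a time. Fix all variables except $y_c$. Then $F$ depends on $y_c$ only through the two adjacent long gaps, and the other factors have norms with product at most $2^K$. Lemma 10 and the product rule give

$$\|\Delta^RF\|\le2^K\,(2\cdot2^{-10\sigma})^R .$$

By Newton's interpolation formula, on each interval of length at most $2^{5\sigma}$ the function $F$ is within $2^{5\sigma R}\max\|\Delta^RF\|\le2^{K-R}$ of a measure-valued polynomial of degree less than $R$. The summaries agree, so $I_c^w-I_c^{w'}$ annihilates this polynomial on the interval. Thus the sum over $y_c$ changes by at most $m2^{K-R}$.

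There are $n^{O(K)}$ choices of everything we have fixed. Hence

$$\|P_w^{\le K}-P_{w'}^{\le K}\|\le n^{O(K)}2^{-R}\le n^{-a(K+1)/8},$$

and Lemma 9 completes the proof. ∎

### 5.3 Number of Strings

**Theorem 3.** *There are constants $X_0,c,\delta>0$ with the following property. Assume (A1) and (A2), with $m\ge n^a$ constants of a common length $\ell\le(\log n)/X_0$. Any procedure that sees at most $n^{ck}$ strings outputs a string within edit distance $\delta M$ of $s$ with probability $o(1)$. This holds even if it has unlimited time and knows $m$, $\nu$, $L$ and the laws of the $s_i$.*

*Proof.* Divide the template into groups of $m_0$ constants, each followed by one separating constant. At most $m_0$ constants are left over. Summarize each group by Lemma 11, and record the other constants in full. This takes

$$m2^{-\beta}+O\bigl((m/m_0+m_0)\ell\bigr)=o(m)$$

bits.

The law of a string is the product of the laws of the groups, the separators and the remainder. So templates with equal summaries give laws within $7n^{1-a(K+1)/8}$ of each other. We have $K+1\ge k/40$. Take $c=a/1000$, and take $X_0$ so large that $k\ge1000/a$. Then their samples of $n^{ck}$ strings are within $o(1)$ in total variation.

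Choose one representative template for each summary. Give the procedure a sample from the representative instead of the true template. This changes its success probability by $o(1)$, and the output now depends on $s$ only through the summary. Summing over the summaries, the success probability is at most

$$2^{o(m)}\max_v\Pr(s\text{ is within edit distance }\delta M\text{ of }v)+o(1).$$

Counting edit operations shows that at most $2^{O(\delta\log(1/\delta))M}$ strings of length $M$ are that close to a given $v$. By (A2), each has probability at most $(1-\gamma)^M$. For small $\delta$, the whole expression is $o(1)$. ∎

**Corollary 1.** *Under (A1) and (A2), with at least $n^a$ constants of a common length $\ell$, the optimal time for template discovery with success probability at least $2/3$ is*

$$n^{\Theta(\log(2+(\log n)/\ell))}.$$

*It is polynomial if and only if $\ell=\Omega(\log n)$.*

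*Proof.* The upper bound is given by Theorems 1 and 2. If $(\log n)/\ell\ge X_0$, the lower bound is Theorem 3. Otherwise $k=O(1)$, and writing the output takes time at least $n^a$. ∎

## 6 Conclusion

We studied template discovery for perturbed templates and long memoryless fields, and determined its complexity up to a constant factor in the exponent. The need for long constants in [8] belongs to the problem itself: with polynomially many constants of length $o(\log n)$, no method succeeds from polynomially many strings. The cost of short constants is nevertheless only slightly superpolynomial. Focusing recovers even single letters, in order, in time $n^{O(\log\log n)}$.

The results are asymptotic, and the constants in the exponents are too large for direct use. The algorithm relies on the randomness of the template, on the occasional emptiness of a field, and on no field letter having probability $1/2$ or more. In particular, it does not cover the binary alphabet. It remains open whether the same bound holds for every template, and whether it extends to fields with memory or to patterns with union and iteration.
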